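# Tight unconditional limits on certified robustness through noise injection

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that adds noise at one of its layers is provably robust once the sensitivity of the preceding layers has been bounded. Gaussian noise at the input certifies, up to logarithms, a fraction $d^{-\max(1/2,1/p)}$ of the true $\ell_p$ robustness radius in dimension $d$. We prove that this fraction is optimal in the worst case. We construct an explicit task that a polynomial-size ReLU network classifies robustly, and on which every noise-injected network certified beyond this fraction is no better than random guessing. The result holds for every $p\in[1,\infty]$, every injection layer, every noise of finite Fisher information, and every quadratic sensitivity bound with a semidefinite proof of quasi-polynomial size. It extends to deterministic Lipschitz networks of any depth and to verification by fixed semidefinite relaxations. No complexity or cryptographic assumption is used.

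## 1 Introduction

Pinot et al. [1] showed that noise injected at any layer of a network makes it robust in the sense of the Rényi divergence. Their guarantee depends on the noise and on the sensitivity of the layers that precede it. They asked how much accuracy such a guarantee allows.

For noise at the input, the answer suffers from a curse of dimensionality [4, 5, 6]. Hidden layers offer a way around those lower bounds. An encoder could pull the classes apart before the noise is added, and its sensitivity could be bounded by spectral norms, by a semidefinite program, or by a sum-of-squares proof. We settle two questions about this approach.

**Q1:** Can a better encoder, noise or sensitivity bound remove the loss in the dimension?

**A1:** Not in the worst case, for quadratic sensitivity bounds with semidefinite proofs. We give a task that a small network solves robustly at some $\ell_p$ radius $\alpha_\star$. A noise-injected network whose sensitivity proof has size $2^t$ cannot be both useful and certified beyond the radius
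$$(t+\log d)^{O(1)}\;\alpha_\star\, d^{-\max(1/2,\,1/p)}$$
(Theorem 1). Taking $t=\log^2 d$ covers all polynomial sizes. Gaussian noise at the input then attains this radius on every task, up to a polylogarithmic factor.

**Q2:** Do deterministic convex certificates do better than randomization?

**A2:** The same limit holds for Lipschitz-margin certificates at any depth (Corollary 1). It also holds for verifiers that test each input against a fixed semidefinite relaxation of the network (Theorem 2).

**Outline of the paper:** Section 2 reviews earlier work. Section 3 defines the defenses and their certificates. Section 4 describes the task and states the results, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Related works

**Provable robustness by randomization:** Guarantees for noise injection appear in [1, 2], and the sharp Gaussian certificate in [3]. The lower bounds of [4, 5, 6] show that noise in the input space must be large. They do not constrain a nonlinear encoder.

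**Deterministic certificates:** Lipschitz-margin training [7], LipSDP [8] and semidefinite verification [9] are the standard examples of the certificates we study. The relaxation barrier of [10] concerns one family of relaxations applied to a given network. Goujon [11] and Murari et al. [12] proved that spectrally normalized networks approximate every 1-Lipschitz map; see [13] for depth bounds. Any limit on such networks must therefore come from their size. Algebraic codes were used for conditional hardness of robust learning in [14], and against low-degree tests in [18]. We know of no published unconditional bound of the optimal order for nonlinear encoders.

**Semidefinite lower bounds:** Lee, Raghavendra and Steurer [15] compare arbitrary semidefinite programs with low-degree sums of squares. The results closest to ours are those of Kothari and Lin [16], who obtain exponential bounds by factorizing a matrix-valued function after adding noise to it, and of [17], which uses bounded independence. Lemma 2 is a factorization of the kind used in [16].

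The optimal radius requires a noise rate as small as $\mathrm{polylog}(d)/d$. A direct argument at this rate would need optimal polynomial approximation in $L_4$, and the dual heat-smoothing inequality is false [19]. We use instead a hybrid argument on the vector of all derivatives of a polynomial. That idea comes from pseudorandom generators for Gaussian polynomial threshold functions [20, 21, 22]. Our main technical contribution is a version for sparse steps over a large alphabet, with exponentially small error. Sparse steps are what keep our task efficiently solvable.

## 3 General definitions of defenses and certificates

### 3.1 Risk and noise-injected networks

Inputs lie in $\mathbb R^d$. The labels $\pm1$ are equally likely and have conditional laws $\mathcal D_\pm$. The risk of a classifier is its probability of error. Its adversarial risk at radius $\alpha$ is its probability of error under the worst perturbation of $\ell_p$ norm at most $\alpha$.

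**Definition 1 (Noise-injected network).** A noise-injected network is a probabilistic mapping $\mathrm M(x)=g(\phi(x)+Z)$. The encoder $\phi:\mathbb R^d\to\mathbb R^m$ is deterministic. The head $g$ is any measurable, possibly randomized, classifier. The noise $Z$ has a density $q$ with $\sqrt q$ in the Sobolev space $H^1$, and its Fisher matrix is $J=4\int\nabla\sqrt q\,(\nabla\sqrt q)^\top$.

Gaussian noise of covariance $\Sigma$ has $J=\Sigma^{-1}$. Laplace noise of scale $b$ has $J=b^{-2}\mathrm{Id}$.

### 3.2 Certified sensitivity

A function $F(x,y)$ has *psd rank* at most $r$ if $F(x,y)=\operatorname{tr}(A(x)B(y))$ for some positive semidefinite (psd) $r\times r$ matrices $A(x)$ and $B(y)$. Such a factorization is the general form of a semidefinite proof that $F\ge0$ [15]. The maps $A$ and $B$ are arbitrary.

**Definition 2 (Sensitivity certificate).** A certificate of size $r$ for $\mathrm M$ is a psd matrix $Q$ such that
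$$(x-y)^\top Q(x-y)-(\phi(x)-\phi(y))^\top J(\phi(x)-\phi(y))$$
has psd rank at most $r$. The certified sensitivity at $\ell_p$ radius $\alpha$ is
$$\Delta=\sup_{\|v\|_p\le\alpha}\sqrt{v^\top Qv}.$$

For Gaussian noise, a certificate proves the guarantee of [1]: inputs at distance at most $\alpha$ give outputs at Rényi divergence of order $\lambda$ at most $\epsilon=\lambda\Delta^2/2$.

**Lemma 1 (Standard bounds are certificates).** *Let $\phi$ be a ReLU network of any depth with $n$ units, including inputs and outputs. The bounds given by the product of spectral norms and by LipSDP are certificates of size $O(n)$. The first of these may use the exact $\ell_p\to\ell_2$ norm of the first layer. A sum-of-squares proof of degree $j$ in the values of the units is a certificate of size $n^{O(j)}$.*

The following standard observation is our benchmark.

**Proposition 1 (Gaussian noise at the input).** *Suppose that a classifier $g$ has adversarial risk $\beta$ at $\ell_p$ radius $\alpha_\star$. Then, for a suitable Gaussian $Z$, the network $g(x+Z)$ has risk at most $\beta+0.01$. It has a certificate of size $1$ with $\Delta\le1$ at radius*
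$$\alpha_\star\,d^{-\max(1/2,1/p)}\big/\big(C\sqrt{\log d}\big).$$

## 4 Limits of defenses based on noise injection

### 4.1 A task with a small robust classifier

Fix integers $t,s\ge1$ and a large even absolute constant $C_0$. Set
$$N=2^s,\qquad d=Ns^2,\qquad h=C_0(t+s^2),$$
$$k=h^{13},\qquad L=\Big\lfloor\frac N{100sk}\Big\rfloor,\qquad \delta=\frac{h^{32}}N .$$
We assume throughout that $\delta\le1$. For large $d$, this allows every $t\le d^{1/33}$.

Let $\mathbb F=\{a_1,\dots,a_N\}$ be the field with $N$ elements, and identify $\Omega=\mathbb F^s$ with $\{\pm1\}^{s^2}$. We view $\mathbb R^d$ as $N$ *slots* of $s^2$ coordinates each. A *point* is a pair made of a slot and a value in $\Omega$. For a finite multiset $\omega$ of points, the vector $X(\omega)\in\mathbb R^d$ holds in each slot the sum of the $\pm1$ vectors placed there.

Let $\Pi_a$ consist of a Poisson$(aN/10)$ number of independent uniform points. A *curve sample* is drawn like $\Pi_{1/L}$, except that its $i$-th point has value $P(a_i)$ for $i\le N$. Here $P:\mathbb F\to\mathbb F^s$ is a uniformly random polynomial map of degree less than $k$. The values of a curve sample are $k$-wise independent and uniform.

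**Definition 3 (Hidden curves task).** For the label $+1$, let $\omega$ be the union of $L$ independent curve samples. For the label $-1$, let $\omega=\Pi_{1+\delta}$. The input is $\bar X(\omega)$, which equals $X(\omega)$ if $\omega$ has at most $N$ points, and $0$ otherwise.

For $p\in[1,\infty]$, define two radii:
$$\alpha_\star=N^{1/p}/200,\qquad \alpha_0=\sqrt\delta\;d^{\min(1/2,1/p)} .$$
Substituting $N=d/s^2$ gives
$$\alpha_0\le h^{18}\,\alpha_\star\,d^{-\max(1/2,1/p)}.\tag{1}$$

**Proposition 2 (The task is robustly solvable).** *There is a ReLU network of size $\mathrm{poly}(d)$ whose adversarial risk at $\ell_p$ radius $\alpha_\star$ is $e^{-\Omega(N)}$, for every $p$.*

### 4.2 Bounds on the accuracy of certified defenses

**Theorem 1 (No layer and no noise beats the Gaussian benchmark).** *Let $\mathrm M$ be a noise-injected network with $m\le2^t$ and with a certificate of size at most $2^t$. Let $\Delta$ be its certified sensitivity at $\ell_p$ radius $\alpha>0$. On the hidden curves task,*
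$$\operatorname{Risk}(\mathrm M)\ \ge\ \frac12-\frac{\Delta\,\alpha_0}{2\alpha}.$$

This is the risk without any attack. For Gaussian noise, $\Delta=\sqrt{2\epsilon/\lambda}$. A constant Rényi guarantee at a radius $\alpha\gg\alpha_0$ therefore forces the accuracy down to $1/2+o(1)$. By (1) and Proposition 1, the threshold $\alpha_0$ is sharp up to a factor $(t+\log d)^{O(1)}$.

**Corollary 1 (Smoothing and Lipschitz margins).** *Consider the hidden curves task, with the size bounds of Theorem 1 and with $\Delta>0$.*

1. *For Gaussian noise, call an input certified if $\mathrm M$ is correct on it with probability at least $\Phi(\Delta)$, as in [3], where $\Phi$ is the standard normal distribution function. The certified accuracy is at most $0.51+C\max(1,\Delta)\,\alpha_0/\alpha$.*
2. *For a deterministic real score $\phi$, take $J=1$. Call an input certified if its label times its score exceeds $\Delta$, as in [7]. The certified accuracy is at most $0.51+2\alpha_0/\alpha$.*

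In the first case, sampling $2^t$ times can only establish the criterion when $\Delta=O(\sqrt t)$.

A local verifier treats each input separately. It proves that some ellipsoid around the input, containing the attack ball, excludes the other label. We allow the ellipsoid and the proof to depend on the input, provided the relaxation of the network does not.

**Theorem 2 (Local semidefinite verification).** *Let $c:\mathbb R^d\to\{\pm1\}$ be any classifier and $V$ a set of inputs. Suppose that each $x\in V$ has a psd matrix $Q_x$ with $v^\top Q_xv\le1$ whenever $\|v\|_p\le\alpha$. Suppose also that $(x-y)^\top Q_x(x-y)-1$ has psd rank at most $2^t$ on $V\times c^{-1}(-1)$. On the hidden curves task,*
$$\tfrac12\mathcal D_+(V)+\tfrac12\mathcal D_-(c=-1)\ \le\ \tfrac12+(\alpha_0/\alpha)^2+2^{-t}.$$

When $V$ is the set of inputs verified to have the label $+1$, the left side bounds the certified accuracy. The classifier $c$ may have any size.

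### 4.3 A pseudo-coupling of the two classes

By Proposition 2, the two classes are far apart. Both theorems follow from a signed coupling under which they look close to every small semidefinite proof. Let $\mathcal X$ be the finite set of possible inputs, and let $\eta=2^{-h/13}$.

**Theorem 3 (Pseudo-coupling).** *There is a signed measure on $\mathcal X\times\mathcal X$, with integral $\tilde{\mathbb E}$, that has the following properties.*

* *(a) Its marginals are $\mathcal D_+$ and $\mathcal D_-$, and $|\tilde{\mathbb E}\,a(x)b(y)|\le\|a\|_{L_2(\mathcal D_+)}\|b\|_{L_2(\mathcal D_-)}$.*
* *(b) If $F$ has psd rank at most $r$, then $\tilde{\mathbb E}F\ge-\eta r^2\max F$.*
* *(c) For all psd matrices $Q_x$, we have $\tilde{\mathbb E}\,(x-y)^\top Q_x(x-y)\le\frac\delta5\max_x\operatorname{tr}Q_x$.*

To build the coupling, we take a function of the negative class, smooth it by adding a few points, and evaluate a polynomial truncation of it on the positive class. The difficult property is (b). Smoothing turns a psd-valued function into an approximate sum of squares. We show that this quadratic identity survives as the $L$ curves are planted one at a time.

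## 5 Conclusion and future works

Among the defenses considered here, Gaussian noise at the input has the best worst-case certified radius in every $\ell_p$ norm, up to polylogarithmic factors. Changing the layer, the noise or the semidefinite proof does not improve the exponent of the dimension.

The result has three limits. First, the task is synthetic, so natural data may allow larger radii. Second, we have not optimized the power of $t$. Third, we do not cover input-dependent bounds on hidden units, as in interval propagation, or non-quadratic sensitivity bounds. Some restriction on the method is unavoidable, since Gaussian elimination over $\mathbb F$ certifies our task in polynomial time.

# Supplementary Material

## A Notations and definitions

We write $|\cdot|$ for Hilbert norms, including the Hilbert–Schmidt norm of a matrix. The constants $C$ and those in $O(\cdot)$ are absolute and do not depend on $C_0$. We take $C_0$ large enough that
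$$N|\Omega|\le2^{h/2},\qquad 100\cdot4^td^4\eta\le\delta.\tag2$$
Every $x\in\mathcal X$ satisfies $|x|\le Ns\le d$.

Put $\nu=1/(10|\Omega|)$. The multiplicities of the points $e$ in $\Pi_a$ are independent Poisson variables of mean $a\nu$. A *polynomial* on multisets is a polynomial in these multiplicities. For a function $f$ on multisets with values in a Hilbert space, define
$$D_ef(\omega)=f(\omega+e)-f(\omega),\qquad T_af(\omega)=\mathbb Ef(\omega+\Pi_a).$$
These operators commute. For a multiset $\sigma$, let $D_\sigma=\prod_{e\in\sigma}D_e$.

We use three known results.

**Mecke formula** [24, Chapter 4]. Let $G\ge0$, and let $I$ range over the sets of $j$ of the points of $\Pi_a$. Then
$$\mathbb E\sum_{I}G(I,\Pi_a\setminus I)=\frac{(a\nu)^j}{j!}\sum_{e_1,\dots,e_j}\mathbb E\,G(\{e_1,\dots,e_j\},\Pi_a).$$

**Chaos expansion** [24, Chapter 18]. The component of degree $j$ in the orthogonal polynomial expansion of $f\in L_2(\Pi_a)$ has squared norm
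$$\frac{(a\nu)^j}{j!}\sum_{e_1,\dots,e_j}|\mathbb E D_{e_1}\cdots D_{e_j}f(\Pi_a)|^2 .$$
Let $P_K$ be the orthogonal projection of $L_2(\Pi_1)$ onto polynomials of degree at most $K$. The formula gives
$$\|T_af-P_KT_af\|^2_{L_2(\Pi_1)}\le(1+a)^{-K}\|f\|^2_{L_2(\Pi_{1+a})},\tag3$$
$$\nu\sum_e\|D_ef\|_{L_2(\Pi_1)}^2\le K\|f\|_{L_2(\Pi_1)}^2\quad\text{if }\deg f\le K.\tag4$$

**Bazzi's theorem** [23]. Consider a CNF formula with $M$ clauses. Its acceptance probability under any $C\log^2(M/\varepsilon)$-wise independent uniform bits is within $\varepsilon$ of its acceptance probability under independent uniform bits.

## B Main proofs

### B.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Psd rank is subadditive. A product $a(x)b(y)$ of nonnegative functions has psd rank at most 1, and $(a(x)-a(y))^2$ has psd rank at most 2. For the pre-activations $z,z'$ of one unit at the inputs $x,y$,
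$$(z-z')^2-(z_+-z'_+)^2=(z_--z'_-)^2+2(z_+z'_-+z_-z'_+).$$
For a linear layer $W$, the form $\|W\|^2|v|^2-|Wv|^2$ is a sum of at most $\dim v$ squares. Telescoping over the layers gives a certificate of size $O(n)$. If we start after the first weight matrix $W_1$, then $Q$ is a multiple of $W_1^\top W_1$, which yields the exact $\ell_p\to\ell_2$ norm of $W_1$.

A feasible solution of LipSDP writes the function of Definition 2 as a psd quadratic form in the differences of the units, plus a nonnegative combination of the terms $z_+z'_-+z_-z'_+$. Its size is also $O(n)$.

Finally, let $u(x)$ list the monomials of degree at most $j$ in the units. A sum of squares $\sum_i(u(x)^\top C_iu(y))^2$ has a psd factorization with $B(y)=u(y)u(y)^\top$. Multiplying by a nonnegative function of $x$ or of $y$ does not increase psd rank, and the equality constraints of the network vanish identically. ∎

*Proof of Proposition 1.* Take $Z\sim\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma=\alpha_\star/(Cd^{1/p}\sqrt{\log d})$. Then $\|Z\|_p\le d^{1/p}\|Z\|_\infty\le\alpha_\star$ with probability at least $0.99$. The certificate is $Q=J=\sigma^{-2}\mathrm{Id}$. It gives $\Delta=\alpha\, d^{\max(0,1/2-1/p)}/\sigma$. ∎

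### B.2 Proof of Proposition 2

For $b\in\mathbb F^s$, let $\mu(b)\in\mathbb F^N$ list the $2^s$ multilinear monomials in $b$. For $z\in\mathbb Z^d$, let $\rho(z)$ be the rank of the vectors $\mu(b)$, where $b$ ranges over the slots of $z$ whose content lies in $\{\pm1\}^{s^2}$. Changing one slot changes $\rho$ by at most 1. The counting bounds below hold with probability $1-e^{-\Omega(N)}$, by Chernoff's inequality. In particular, there are at most $N$ points.

Consider the positive class. On one curve, $\mu(P(a))$ is a vector of polynomials in $a$ of degree less than $sk$. These vectors therefore span a space of dimension at most $sk$. A slot with zero or two points has even entries, and at most $0.001N$ slots have three or more points. Hence $\rho\le Lsk+0.001N\le0.011N$.

Consider the negative class. At least $0.085N$ slots have exactly one point, and their values are independent and uniform. A nonzero multilinear polynomial vanishes at a uniform point of $\mathbb F^s$ with probability at most $s/N$. So each of these values raises the rank with conditional probability at least $1-s/N$, and $\rho\ge0.08N$.

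A perturbation of $\ell_p$ norm at most $\alpha_\star$ moves at most $N/50$ coordinates by $1/4$ or more. Round every coordinate to an integer, using thresholds in $\mathbb Z+\vartheta$ for some $\vartheta\in(1/4,3/4)$. Output $+1$ if $\rho\le0.045N$, and $-1$ otherwise. This rule is correct under every such perturbation and for every $\vartheta$.

The rule needs only four thresholds per coordinate. To implement it with ReLU units, take $2d+1$ values of $\vartheta$ and replace their thresholds by ramps on disjoint intervals. Each coordinate falls in at most one ramp. So at least $d+1$ of the copies pass exact bits to a polynomial-size Boolean circuit for the rank. Clip the output of each copy to $[-1,1]$ and take the sign of the sum. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

We assume Theorem 3 here and in B.4. Test $Q$ on coordinate vectors if $p\le2$, and on random sign vectors if $p\ge2$. This gives
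$$\delta\operatorname{tr}Q\le(\Delta\alpha_0/\alpha)^2.\tag5$$

*Proof of Theorem 1.* For a function $f$ on $\mathcal X$, put $\mathcal E(f)=\tilde{\mathbb E}|f(x)-f(y)|^2$. The function in Definition 2 takes values in $[0,4d^2\operatorname{tr}Q]$ on $\mathcal X\times\mathcal X$. Properties (b) and (c) therefore give
$$\mathcal E(J^{1/2}\phi)\le(\delta/5+4^{t+1}d^2\eta)\operatorname{tr}Q.\tag6$$
Also, the squared diameter of $J^{1/2}\phi(\mathcal X)$ is at most $4d^2\operatorname{tr}Q$.

For real numbers $u\ge u'$,
$$(u-u')^2-|e^{iu}-e^{iu'}|^2=\iint(1-\cos(a-b))\,\mathbb 1[u>\max(a,b)]\,\mathbb 1[u'\le\min(a,b)]\,da\,db .$$
Let $f$ be real, with values in an interval of length $\ell$. Apply the identity to $f(x),f(y)$ in both orders. Each product of indicators has psd rank at most 1, so (b) yields
$$\mathcal E(e^{if})\le\mathcal E(f)+4\eta\ell^2.\tag7$$

Let $q_\pm$ be the density of $\phi(x)+Z$ when $x\sim\mathcal D_\pm$. For each $z$, property (a) gives
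$$\big(\sqrt{q_+(z)}-\sqrt{q_-(z)}\big)^2\le\mathcal E\big(\sqrt{q(z-\phi(\cdot))}\big).$$
Let $\pi$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt q$. Then $\int ww^\top d\pi(w)=J/4$, and in particular $J$ is invertible. The function $\langle w,\phi\rangle$ has values in an interval of squared length at most $4d^2|J^{-1/2}w|^2\operatorname{tr}Q$. Integrate over $z$, and apply Plancherel's theorem, then (7), (6) and (2):
$$\int(\sqrt{q_+}-\sqrt{q_-})^2\le\int\mathcal E(e^{i\langle w,\phi\rangle})\,d\pi(w)\le\tfrac14\mathcal E(J^{1/2}\phi)+4md^2\eta\operatorname{tr}Q\le\delta\operatorname{tr}Q .$$
By (5), the total variation distance between $q_+$ and $q_-$ is at most $\Delta\alpha_0/\alpha$. Every head therefore errs with probability at least $\frac12(1-\Delta\alpha_0/\alpha)$. ∎

*Proof of Corollary 1.* For the first part, take the majority vote of $n=\lceil C/\min(1,\Delta)^2\rceil$ independent runs. It is correct with probability at least $0.99$ on each certified input. The $n$ noisy encodings can be generated from their mean without knowing $x$. So the vote is itself a noise-injected network, with Fisher matrix $nJ$ and certificate $nQ$. Apply Theorem 1 with sensitivity $\sqrt n\,\Delta$.

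For the second part, add Gaussian noise of standard deviation $\Delta/3$ to the score and take the sign. This is correct with probability at least $0.99$ on each certified input. Apply Theorem 1 with sensitivity $3$. ∎

### B.4 Proof of Theorem 2

Set $Q_x=0$ outside $V$, and write $F(x,y)=(x-y)^\top Q_x(x-y)$ and $W=c^{-1}(-1)$. By (5), $\operatorname{tr}Q_x\le b:=(\alpha_0/\alpha)^2/\delta$. We have
$$\mathbb 1_V(x)\mathbb 1_W(y)=F-\mathbb 1_V(x)\mathbb 1_W(y)(F-1)-\mathbb 1_{W^c}(y)F .$$
The two subtracted functions have psd ranks at most $2^t$ and $d+1$. Both are at most $4d^2b$ on $\mathcal X\times\mathcal X$. Properties (b) and (c), with (2), give $\tilde{\mathbb E}\,\mathbb 1_V\mathbb 1_W\le\delta b$. Property (b) also gives $\tilde{\mathbb E}\,\mathbb 1_{V^c}\mathbb 1_{W^c}\ge-\eta$. Subtracting and using the marginals, we obtain
$$\mathcal D_+(V)+\mathcal D_-(W)-1\le(\alpha_0/\alpha)^2+\eta.\qquad∎$$

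### B.5 Proof of Theorem 3

Set
$$R=h^3,\qquad\theta=h^{-7},\qquad\kappa=h^{-15},\qquad K=\lfloor\kappa L/2\rfloor .$$
Then $L\ge N/h^{14}$ and $K\ge N/(4h^{29})\ge2$. Consequently,
$$(1+\delta/h)^{-K}\le e^{-h^2/8}\le4^{-h}.\tag8$$

#### The construction

Let $H$ be a Hilbert space. Let $\mathcal H$ be the space of $H$-valued polynomials of degree at most $K$, with the Hilbert norm
$$|v|^2=\sum_{j=0}^K\Big(\frac\nu{2K}\Big)^j\sum_{e_1,\dots,e_j}|D_{e_1}\cdots D_{e_j}v(\emptyset)|^2 .$$
Write $[v]=(1+|v|^2)^{1/2}$. Shifting the index $j$ shows that every $v\in\mathcal H$ satisfies
$$\frac\nu L\sum_e|D_ev|^2\le\kappa|v|^2.\tag9$$
In particular, each $D_e$ has operator norm at most $2^h$.

Let $\Lambda=\nu\sum_eD_e$, so that $T_a=e^{a\Lambda}$ on $\mathcal H$. For a multiset $Y$, define commuting operators $S_j(Y)$ on $\mathcal H$ by
$$\sum_{j\ge0}z^jS_j(Y)=e^{-z\Lambda/L}\prod_{e\in Y}(\mathrm{Id}+zD_e).$$
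Set $S=\sum_jS_j$ and $\hat S=\sum_{j\le R}S_j$. Each $S_j(Y)$ is a sum of terms that involve at most $j$ points of $Y$. If $Y$ has at most $N$ points, then $\hat S(Y)$ has operator norm $2^{O(h^4)}$.

Suppose that $Y=\Pi_{1/L}$, and give its points independent uniform arrival times in $[0,1]$. Let $S_j(u)$ be the same operator for the points that have arrived by time $u$, with $u\Lambda$ in place of $\Lambda$. If $n_e$ counts the arrivals of $e$, then
$$S_j(u)v=\sum_e\int_0^uD_eS_{j-1}(u'-)v\,\Big(dn_e(u')-\frac\nu L\,du'\Big),\qquad j\ge1.\tag{10}$$
By the Itô isometry, terms with different $j$ are orthogonal, and they remain so after any fixed linear map. By (9), $\mathbb E|S_j(Y)v|^2\le\kappa^j|v|^2$. Hence
$$\mathbb E|(S-\hat S)(Y)v|^2\le\kappa^R|v|^2.\tag{11}$$
Since $k\ge2R$, the first and second moments of $\hat S(Y)$ are unchanged if $Y$ is replaced by a curve sample.

Let $Y_1,\dots,Y_L$ be copies of $\Pi_{1/L}$, and let $Y'_1,\dots,Y'_L$ be curve samples, all independent. For $f\in L_2(\Pi_1;H)$, put $v_0=T_1P_Kf$. Define
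$$u_*=\prod_iS(Y_i)v_0,\qquad u_l=\prod_{i\le l}\hat S(Y'_i)\prod_{i>l}\hat S(Y_i)v_0,\qquad f^\sharp=u_L(\emptyset).$$

The operator $\mathrm{Id}+D_e$ is translation by $e$. So $u_*$ is the translate of $P_Kf$ by $\sum_iY_i$, which has the law of $\Pi_1$. Iterating (4) gives $\mathbb E|u_*|^2\le2\|f\|_2^2$. Truncating each $S$ to $\hat S$ only removes orthogonal terms, and curve samples preserve the first two moments. Therefore
$$\mathbb Ef^\sharp=\mathbb Ef,\qquad\mathbb E|f^\sharp|^2\le\|f\|_2^2,\qquad\mathbb E|u_l|^2\le2\|f\|_2^2 .\tag{12}$$
The last bound also holds if one factor is omitted from $u_l$ or from $u_*$, since this amounts to averaging over that factor. Orthogonality and (11) then give
$$\mathbb E|u_*-u_0|^2\le2L\kappa^R\|f\|_2^2.\tag{13}$$
If $f$ is a polynomial of degree at most 2, no truncation takes place, and $f^\sharp=f(\sum_iY'_i)$.

Let $x=\bar X(\sum_iY'_i)$, which has the law $\mathcal D_+$. We define the signed measure by
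$$\tilde{\mathbb E}\,a(x)b(y)=\mathbb E\big[a(x)\,\big(T_\delta(b\circ\bar X)\big)^\sharp\big].$$

#### Properties (a) and (c)

The map $T_\delta$ is a mean-preserving contraction from $L_2(\Pi_{1+\delta})$ to $L_2(\Pi_1)$. So (a) follows from (12) and from $1^\sharp=1$.

The entries of $X$ have degree 1. Moreover, $T_\delta X=X$ and $T_\delta(XX^\top)=XX^\top+\frac\delta{10}\mathrm{Id}$. With $X$ in place of $\bar X$ in the two factors $x-y$, the integral in (c) is therefore exactly $\frac\delta{10}\mathbb E\operatorname{tr}Q_x$.

The maps $X$ and $\bar X$ differ only when there are more than $N$ points. Also, $|X|$ is at most $s$ times the number of points, which is Poisson with mean at most $N/5$. By (12) and Cauchy–Schwarz, the replacement changes the integral by at most $\mathrm{poly}(d)e^{-\Omega(N)}\max_x\operatorname{tr}Q_x$. Since $\delta\ge1/N$, this proves (c).

#### Noise produces squares

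**Lemma 2.** *Let $B$ be a function on multisets with psd $r\times r$ values and with $\sup|B|\le1/(8r)$. There are a Hilbert space $H'$, a function $F$ with values in $H'$, and a homogeneous quadratic map $\Gamma$ from $H'$ to the psd matrices, with the following properties.*

* *For $w\in H'$, we have $|\Gamma(w)|\le|w|^2$, and the derivative of $\Gamma$ at $w$ has norm at most $2|w|$.*
* *$\sup|T_\delta B-\Gamma(F)|\le2^{-h/2}$.*
* *The pair $(T_\delta B,F)$ equals $T_{\delta/h}f_0$ for some $f_0$ with $\sup|f_0|\le1$.*

*Proof.* Let $U$ be a bounded random psd matrix. Put $M=\mathbb EU^2$ and $V=M-(\mathbb EU)^2$. We claim that
$$V\succeq0,\qquad|V|^2\le\tfrac12\mathbb E|U^2|^2.\tag{14}$$
Since $V=\mathbb E(U-\mathbb EU)^2$, we have $0\preceq V\preceq M$. Thus $|V|^2\le|M|^2$.

Let $W=U-M^{1/2}$ and $W'=U+M^{1/2}$. Then $W'\succeq\pm W$ and $U^2-M=(WW'+W'W)/2$. In an eigenbasis of $W$, the diagonal entries of $U^2-M$ are $W_{ii}W'_{ii}$, and these have modulus at least $W_{ii}^2$. Hence $|W^2|\le|U^2-M|$, which is a case of the Birman–Koplienko–Solomyak inequality. Since $V\preceq\mathbb EW^2$,
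$$|V|^2\le\mathbb E|U^2-M|^2=\mathbb E|U^2|^2-|M|^2 .$$
Adding the two bounds on $|V|^2$ proves (14).

Write $T=T_{\delta/h}$. Define $B_0=B$ and $B_{j+1}=TB_j-(T\sqrt{B_j})^2$. By (14), each $B_j$ is psd-valued and $\sup|B_j|\le2^{-j/2}/(8r)$. Telescoping gives
$$T_\delta B=B_h+\sum_{j<h}T^{h-1-j}\big[(T\sqrt{B_j})^2\big].$$

Let $H'=\bigoplus_{j<h}L_2(\Pi_{(h-1-j)\delta/h};\mathbb R^{r\times r})$, and let $\Gamma(w)=\sum_j\mathbb E_\zeta\,w(j,\zeta)w(j,\zeta)^\top$. The first property follows from Cauchy–Schwarz. Define $F_0(\omega)(j,\zeta)=\sqrt{B_j}(\omega+\zeta)$ and $F=TF_0$. The sum in the last display is then $\Gamma(F)$, which gives the second property. Finally,
$$|F_0|^2\le\sum_j\sup\operatorname{tr}B_j\le\sqrt r\sum_j\sup|B_j|\le\tfrac12 .$$
So $f_0=(T^{h-1}B,F_0)$ gives the third property. ∎

#### Concentration in the absence of heavy sets

Call a multiset $\sigma$ *heavy* for $w\in\mathcal H$ if $1\le|\sigma|\le R$ and $|D_\sigma w|>\theta^{|\sigma|}[w]$. The next proof combines an induction on derivatives, as in [26], with the hyperbolic cosine method of [25].

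**Lemma 3.** *Let $w\in\mathcal H$ and $Y=\Pi_{1/L}$. Then*
$$\mathbb P\big(Y\text{ contains no heavy set for }w,\text{ and }|\hat S(Y)w-w|>[w]/5\big)\le2^{-2h^6}.$$

*Proof.* For $j+|\sigma|\le R$, put
$$G_{j,\sigma}(u)=6^j\theta^{-|\sigma|}S_j(u)D_\sigma w/[w].$$
For $j\ge1$, formula (10) shows that $G_{j,\sigma}/6$ is the compensated integral of
$$g_e(u)=D_eG_{j-1,\sigma}(u-)=\theta\,G_{j-1,\sigma+e}(u-).$$
Let $M_{j,\sigma}$ be the same integral, with $g_e(u)$ replaced by $0$ unless both $|g_e(u)|\le\theta$ and $|G_{j-1,\sigma}(u-)|\le1$. This martingale has jumps of norm at most $\theta$. By (9), its variance rate is at most $\kappa$.

The function $\chi(z)=\cosh(|z|/\theta)$ has Hessian norm at most $\chi(z)/\theta^2$. So for $|g|\le\theta$,
$$\chi(z+g)-\chi(z)-\chi'(z)g\le\chi(z)|g|^2/\theta^2 .$$
It follows that $e^{-\kappa u/\theta^2}\chi(M_{j,\sigma}(u))$ is a supermartingale. Thus $\sup_u|M_{j,\sigma}(u)|>1/12$ has probability at most $6e^{-h^7/12}$. There are $2^{O(h^4)}$ pairs $(j,\sigma)$. Outside an event of probability $2^{-2h^6}$, all these martingales stay within $1/12$.

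Suppose that they do, and that $Y$ contains no heavy set. We show by induction on $j$ that $|G_{j,\sigma}(u)|\le1$ whenever $\sigma$ consists of points of $Y$ that arrive after time $u$. For $j=0$, this is the absence of heavy sets.

Let $j\ge1$. The induction hypothesis gives $|G_{j-1,\sigma}|\le1$ up to time $u$. Applied to $\sigma+e$, it also gives $|g_e(u')|\le\theta$ whenever $e$ arrives at a time $u'\le u$. So $G_{j,\sigma}/6$ and $M_{j,\sigma}$ have the same jumps up to time $u$. By (9), their compensators differ by at most
$$\int_0^u\frac\nu L\sum_e|g_e|\,\mathbb 1[|g_e|>\theta]\,du'\le\frac\kappa\theta\le\frac1{12}.$$
This completes the induction. Taking $\sigma=\emptyset$ and $u=1$ gives $|S_j(Y)w|\le6^{-j}[w]$. Sum over $1\le j\le R$. ∎

#### Planting one curve

From now on, $H=\mathbb R^{r\times r}\oplus H'$ and $\mathcal Q(G,w)=G-\Gamma(w)$. For $z\in H$, we have $|\mathcal Q(z)|\le1+|z|^2$, and the derivative of $\mathcal Q$ at $z$ has norm at most $1+2|z|$. It follows that
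$$\Psi(u)=|\mathcal Q(u(\emptyset))|^2\big/[u]^4$$
is a 6-Lipschitz function from $\mathcal H$ to $[0,1]$.

**Lemma 4.** *Let $v\in\mathcal H$ with $|v|\le2^h$. Let $Y=\Pi_{1/L}$, and let $Y'$ be a curve sample. Then*
$$\mathbb E\,\Psi(\hat S(Y')v)\le\mathbb E\,\Psi(\hat S(Y)v)+C2^{-h}.$$

*Proof.* We construct a majorant of $\Psi(\hat S(\cdot)v)$. Its mean is almost the same under the two laws, and it is almost tight under the law of $Y$.

*Step 1: exploration.* List the points of $Y$ as $e_1,\dots,e_n$. For a set $I$ of indices, put $v_I=\prod_{i\in I}(\mathrm{Id}+D_{e_i})v$. Then
$$S(Y)v=S(Y\setminus I)\,v_I.\tag{15}$$
If $n>N$, declare failure. Otherwise start from $I=\emptyset$. As long as some set of points outside $I$ is heavy for $v_I$, add the first such set to $I$, in a fixed order of index sets. Declare failure if $|I|$ exceeds $h$, and success if the process stops before that.

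By (9) and Markov's inequality, for every $w$ and $j$,
$$\sum_{e_1,\dots,e_j}(\nu/L)^j\,\mathbb 1[\{e_1,\dots,e_j\}\text{ is heavy for }w]\le(\kappa/\theta^2)^j=h^{-j}.$$
Apply the Mecke formula to sequences of disjoint sets, each heavy given the previous ones, and sum over the last set first. An integer $j$ has fewer than $2^j$ compositions. So the expected number of such sequences of total size $j$ is at most $(2/h)^j$. Since $\mathbb P(n>N)\le2^{-N}$, failure has probability at most $2\cdot2^{-h}$ under the law of $Y$.

Fix $n\le N$ and the slots of the points. A *leaf* records the sets added in a successful run, together with the values of their points. There are $2^{O(h^2)}$ leaves, and they partition the event of success.

Each leaf is a CNF formula with $2^{O(h^4)}$ clauses in the bits of the values. Indeed, it fixes the values on $I$. At each of at most $h+1$ stages, it also requires at most $(N+1)^R$ sets not to be heavy. Once the values on $I$ are fixed, each such condition involves at most $R$ values, and so needs at most $|\Omega|^R$ clauses.

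*Step 2: the majorant.* For $w\in\mathcal H$, put $z=[u]^2/[w]^2-1$ and
$$U_w(u)=\Psi(u)(1-z^h)^2+2z^h .$$
Since $h$ is even, $1+z$ divides $1-z^h$. So $U_w$ is a polynomial in $u$ of degree at most $4h$. Since $0\le\Psi\le1$,
$$0\le U_w(u)-\Psi(u)\le2z^h+z^{2h}.\tag{16}$$
On a leaf with final set $I$, define
$$\tilde u=\hat S(Y\setminus I)v_I,\qquad \xi=|\hat S(Y)v-\tilde u|,\qquad\mathcal U=U_{v_I}(\tilde u)+6(2^{-h}+2^h\xi^2).$$
On failure, set $\mathcal U=1$. We have $\xi\le2^{-h}+2^h\xi^2$, and $\Psi$ is 6-Lipschitz. Hence $\mathcal U\ge\Psi(\hat S(Y)v)$ for every list of points.

*Step 3: comparing the two laws.* The number of points and their slots have the same law for $Y$ and $Y'$, so we condition on them. We may assume $n\le N$. Write
$$\mathcal U=1+\sum_{\rm leaves}\mathbb 1_{\rm leaf}\,(\mathcal U_{\rm leaf}-1),$$
where $\mathcal U_{\rm leaf}$ is the formula above with $I$ and $v_I$ fixed by the leaf.

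On all of $\Omega^n$, the function $\mathcal U_{\rm leaf}$ is bounded by $2^{O(h^5)}$. It is also a sum of functions of at most $4hR=4h^4$ values each. So its Fourier expansion in the bits has $2^{O(h^5)}$ terms, and the moduli of its coefficients sum to $2^{O(h^5)}$.

Fix one of these characters, and condition on the values that it involves. Under $Y'$, the remaining values are $(h^{13}-4h^4)$-wise independent and uniform. By Bazzi's theorem, $O(h^{12})$-wise independence determines the probability of the leaf up to $2^{-h^6}$. Summing over characters and leaves gives
$$|\mathbb E\,\mathcal U(Y')-\mathbb E\,\mathcal U(Y)|\le2^{O(h^5)-h^6}\le2^{-h}.$$

*Step 4: tightness under the law of $Y$.* For $|I|\le h$, we have $|v_I|\le2^{O(h^2)}$. By (15),
$$\xi\le|(S-\hat S)(Y)v|+|(S-\hat S)(Y\setminus I)v_I| .$$
Sum over all sets $I$ of at most $h$ points with the Mecke formula, which costs a factor of at most $N^h$. Then (11) gives
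$$\mathbb E[\xi^2;\text{ success}]\le2^{O(h^2)}\kappa^R\le4^{-h}.$$

On success, $Y\setminus I$ contains no heavy set for $v_I$. The same summation and Lemma 3 give
$$\mathbb P\big(\text{success, and }|\tilde u-v_I|>[v_I]/5\big)\le N^h2^{-2h^6}.$$
On this event, the right side of (16) is at most $2^{O(h^5)}$. On the rest of the event of success, $|z|\le2/5+1/25<1/2$, so that side is at most $3\cdot2^{-h}$.

Combine these bounds with the probability of failure and with $\Psi(\tilde u)\le\Psi(\hat S(Y)v)+6\xi$. We get
$$\mathbb E\,\mathcal U(Y)\le\mathbb E\,\Psi(\hat S(Y)v)+C2^{-h}.$$
Together with Steps 2 and 3, this proves the lemma. ∎

#### Property (b)

Let $B$ and $F$ be as in Lemma 2, and apply the construction to $f=(T_\delta B,F)$. We have $\|f\|_2\le1$ and $|\mathcal Q(f)|^2\le2^{-h}$. By (3) and (8), we also have $\|f-P_Kf\|_2\le2^{-h}$.

The function $z\mapsto|\mathcal Q(z)|^2/(1+|z|^2)^2$ is 6-Lipschitz, and its value at $u_*(\emptyset)=P_Kf(\sum_iY_i)$ is at least $\Psi(u_*)$. Hence $\mathbb E\Psi(u_*)\le7\cdot2^{-h}$. By (13), $\mathbb E\Psi(u_0)\le C2^{-h}$.

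The vectors $u_{l-1}$ and $u_l$ differ only in their $l$-th factor. Let $v$ be the result of applying the other factors to $v_0$. It is independent of $Y_l$ and $Y'_l$, and $\mathbb E|v|^2\le2$. So Lemma 4 applies conditionally on $v$, except on an event of probability at most $2\cdot4^{-h}$. Summing over $l$, and using $L\le N\le2^{h/2}$, we obtain
$$\mathbb E\Psi(u_L)\le CL2^{-h}\le C2^{-h/2}.$$
Since $|\mathcal Q(f^\sharp)|=\Psi(u_L)^{1/2}[u_L]^2$, Cauchy–Schwarz and (12) give
$$\mathbb E|\mathcal Q(f^\sharp)|^{1/2}\le C2^{-h/8}.$$

Let $\beta$ be the distance from $(T_\delta B)^\sharp$ to the psd cone. Both $\Gamma(F^\sharp)$ and $0$ are psd, so $\beta\le\min(|\mathcal Q(f^\sharp)|,|f^\sharp|)$. By Hölder's inequality,
$$\mathbb E\beta\le\big(\mathbb E|\mathcal Q(f^\sharp)|^{1/2}\big)^{2/3}\big(\mathbb E|f^\sharp|^2\big)^{1/3}\le C2^{-h/12}.$$
By homogeneity, every bounded function $B$ with psd $r\times r$ values therefore satisfies
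$$\mathbb E\operatorname{dist}\big((T_\delta B)^\sharp,\text{psd cone}\big)\le\eta\,r\sup|B|.\tag{17}$$

Now consider a function $\operatorname{tr}(A(x)B(y))$ on $\mathcal X\times\mathcal X$, with psd factors of size $r$ and with maximum $M$. We rescale the factors, in the spirit of [27]. After restricting to the span of the ranges of the $B(y)$, we may assume that their convex hull contains a positive definite matrix.

Let $\Sigma$ maximize the determinant on this convex hull. The first-order condition is $\operatorname{tr}(\Sigma^{-1}B(y))\le r$ for all $y$. Also, $\operatorname{tr}(A(x)\Sigma)\le M$ for all $x$. Replace $A$ by $\Sigma^{1/2}A\Sigma^{1/2}$ and $B$ by $\Sigma^{-1/2}B\Sigma^{-1/2}$. The function is unchanged, and now $|A|\le M$ and $|B|\le r$.

The trace of a product of two psd matrices is nonnegative. Applying (17) to $B\circ\bar X$ therefore gives
$$\tilde{\mathbb E}\operatorname{tr}(A(x)B(y))\ge-\eta r^2M .$$
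This is (b), and the proof of Theorem 3 is complete. ∎
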